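# Lifshitz tails of asymmetric networks away from the real and imaginary axes

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse random networks with both reinforcing and antagonistic links have eigenvalue tails along the real and imaginary axes. We determine what lies between the axes, for weights $\pm1$ and fixed mean degree. For Erdős–Rényi graphs, the fraction of eigenvalues near $z$ decays as $\exp[-(1+o(1))|z|^4\ln\ln|z|]$ in every direction off the axes. Rescaled by $(\ln N/\ln\ln\ln N)^{1/4}$, the spectrum converges locally to the unit disc together with the two axes. For geometric degree distributions the scale is $(\ln N)^{1/4}$, and the limit is an explicit disc with four hyperbolic arms. In both ensembles we find the growth exponent of the number of eigenvalues in each off-axis part of the limit shape. For Erdős–Rényi graphs we also show that the real tail is layered: between the heights $\frac12\sqrt{m-1}$ and $\frac12\sqrt m$, the decay exponent is $m+1$ times that of a single hub.

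## 1. Introduction

The eigenvalues of an interaction matrix give the growth rates and frequencies of small disturbances in a large system [1]. When the interaction network is sparse and contains both reinforcing and antagonistic links, the spectrum is unbounded, and numerical spectra show tails along both axes [2, 3, 4]. This paper asks whether there are tails in the other directions, and how thick the known tails are.

For symmetric matrices, tails are due to nodes of high degree. This was understood through replica calculations [5] and the single-defect approximation [6], and is now rigorous [7, 8]. At the opposite extreme, directed Erdős–Rényi graphs with independent entries have a compactly supported limiting spectrum [9, 10]. For reciprocal links, the boundary of the bulk has been studied numerically with the cavity method [2, 11, 12].

The closest work is that of Valigi, Baron, Neri, Biroli and Cammarota [4]. They argue that a hub with large effective degree $\Phi_i$ produces eigenvalues with $\lambda^2\approx\Phi_i$. For weights $\pm1$ they deduce real tails $\ln\rho(\omega)\sim-\omega^2\ln\omega^2$ for Erdős–Rényi graphs and $\ln\rho(\omega)\sim-\xi_{\rm geo}\,\omega^2$ for geometric degrees. Their expansion gives a real $\lambda^2$ at every order, so it describes the axes only. We know of no earlier prediction or theorem for the decay elsewhere.

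We show that tails exist in all directions and come from a different defect, namely a node with of order $|\lambda|^4$ second neighbours. The main difficulty is that an approximate eigenvector of a non-normal matrix need not signal an eigenvalue, and there is no interlacing. We therefore count zeros of determinants. Several ingredients are borrowed:

- lower bounds from isolated trees, as in [13];
- Jensen's formula for perturbation determinants, as in [14];
- the grouping of defects into well-separated clusters, familiar from localisation theory [15].

The scale $\ln N/\ln\ln\ln N$ is known as the size of the largest second neighbourhood in an Erdős–Rényi graph [16].

Section 2 defines the ensembles and Section 3 describes the defects. Section 4 states the results away from the axes, and Section 5 those near the real axis. Section 6 concludes. The proofs are in the appendices.

## 2. Signed network model

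Let $M_{ij}=A_{ij}J_{ij}$, where $A$ is the adjacency matrix of a random simple graph on $N$ nodes and $J_{ij}=\pm1$. The link signs $s_{ij}=J_{ij}J_{ji}$ are independent of each other and of $A$. A link is *antagonistic* ($s_{ij}=-1$) with probability $\epsilon$ and *reinforcing* otherwise. Throughout, $\epsilon\in(0,1)$ and the mean degree $p>0$ are fixed. We use two of the ensembles of [4].

- **Erdős–Rényi (ER).** Each link is present independently with probability $p/N$.
- **Geometric.** The graph is a configuration model with independent degrees of law $P_{\rm deg}(c)=\alpha^{-c}/(p+1)$, where $\alpha=1+1/p$. It is conditioned to have even total degree and to be simple.

Node $i$ has neighbour set $\partial_i$, degree $c_i$ and effective degree $\Phi_i=\sum_{j\in\partial_i}s_{ij}$. The subgraph induced by the nodes within distance $r$ of $i$ is $B_r(i)$. We write "whp" for "with probability tending to one as $N\to\infty$". Constants $C$ may change from line to line, but never depend on $N$ or on the spectral scale $R$.

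## 3. Complex eigenvalues due to nodes with a large second neighbourhood

### 3.1. Counting functions

Let $\mathcal N(U)$ be the number of eigenvalues of $M$ in $U\subset\mathbb C$, with algebraic multiplicity. We do not assume that a limiting density exists, and work with

$$\overline\mu(U)=\limsup_{N\to\infty}\frac{\mathbb E\,\mathcal N(U)}N,\qquad \underline\mu(U)=\liminf_{N\to\infty}\frac{\mathbb E\,\mathcal N(U)}N .$$

An *off-axis disc* is an open disc whose closure meets neither axis.

### 3.2. Secular equation of a tree with two generations

In a rooted signed tree, let $s_k$ be the sign of the link from $k$ to its parent. Write $k\to j$ if $k$ is a child of $j$, and put $\phi_j=\sum_{k\to j}s_k$. We always set $u=z^2$. The *secular function* of $j$ is

$$f_j(u)=u\Big(1-\sum_{k\to j}\frac{s_k}{u-\phi_k}\Big)=u-\phi_j-\sum_{k\to j}\frac{s_k\phi_k}{u-\phi_k}. \tag{1}$$

By Schur's formula, a non-real zero $u$ gives eigenvalues $\pm\sqrt u$ of the tree formed by $j$, its children and its grandchildren. For a node $i$ of the network, we define $f_i$ by summing over $k\in\partial_i$ with $s_k=s_{ik}$ and $\phi_k=\Phi_k-s_{ik}$.

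Equation (1) can be rewritten as

$$f_j(u)=u(1-Y)-|u|^2X,\qquad X=\sum_{k\to j}\frac{s_k}{|u-\phi_k|^2},\quad Y=-\sum_{k\to j}\frac{s_k\phi_k}{|u-\phi_k|^2}. \tag{2}$$

Since $X$ and $Y$ are real, a non-real zero requires $Y=1$, and hence $\sum_k|\phi_k|\ge(\operatorname{Im}u)^2$. A zero at $z=x+iy$ therefore needs at least $4x^2y^2$ second neighbours. This is the origin of the fourth power below.

### 3.3. A solvable family of trees

Let $\mathcal T(m,m',d)$ be the tree whose root has $m'$ reinforcing leaves and $m$ antagonistic children, each of the latter carrying $d$ reinforcing leaves. Its secular equation is

$$(u-d)(u-m')+mu=0. \tag{3}$$

Fix $\zeta_0$ off the axes, put $u_0=R^2\zeta_0^2=a+ib$, and take an integer $d$ with $1\le d=O(R^2)$. The choice

$$m'=\lfloor|u_0|^2/d\rfloor,\qquad m=m'+d-\lfloor2a\rfloor \tag{4}$$

gives $md=|u_0-d|^2+O(d)$, and (3) then has a root $u_0+O(1)$. These trees thus reach every direction, and $d$ is still free to be optimised.

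## 4. Asymptotic eigenvalue density away from the axes

### 4.1. Decay rates

For ER graphs, set

$$v(R)=R^4\ln\ln R,\qquad I(\zeta)=|\zeta|^4. \tag{5}$$

For geometric graphs, set

$$v(R)=R^4,\qquad I(x+iy)=\min\{\kappa(x^2+y^2)^2,\ 4\xi_\pm x^2y^2\}, \tag{6}$$

with $\xi_+$ when $|x|\ge|y|$ and $\xi_-$ otherwise. Writing $\sigma=2\sqrt{\epsilon(1-\epsilon)}$, the positive constants in (6) are given by

$$e^{\xi_+}=\frac{\alpha+\sqrt{\alpha^2-\sigma^2}}{2(1-\epsilon)},\qquad e^{\xi_-}=\frac{\alpha+\sqrt{\alpha^2-\sigma^2}}{2\epsilon},$$

$$\sigma^2\cosh\kappa=\alpha-\sqrt{(\alpha^2-\sigma^2)(1-\sigma^2)+\frac{\sigma^3}{p(p+1)}}. \tag{7}$$

Here $\xi_+$ is the constant $\xi_{\rm geo}$ of [4], and $\xi_-$ is its counterpart on the imaginary axis. The new constant satisfies $0<\kappa<\min(\xi_+,\xi_-)$, as shown in Appendix C.

Write $I(U)=\inf_UI$, and define $R_N$ by $v(R_N)=\ln N$. Thus $R_N\sim(\ln N/\ln\ln\ln N)^{1/4}$ for ER graphs and $R_N=(\ln N)^{1/4}$ for geometric graphs.

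### 4.2. Limit shape and tails

**Theorem 1.** *In either ensemble, let $U$ be an off-axis disc. If $I(U)>1$, then whp $\mathcal N(R_NU)=0$. If $I(U)<1$, then*

$$\frac{\ln\mathcal N(R_NU)}{\ln N}\longrightarrow1-I(U)\quad\text{in probability.}$$

*Moreover, the spectrum of $M/R_N$ converges locally to*

$$\mathcal K=\{\zeta:I(\zeta)\le1\}\cup\mathbb R\cup i\mathbb R .$$

*That is, each open set meeting $\mathcal K$ whp contains an eigenvalue of $M/R_N$, and each compact set disjoint from $\mathcal K$ whp contains none.*

The same rates appear when $N\to\infty$ is taken first.

**Theorem 2.** *Let $U$ be an off-axis disc and let $R\to\infty$. For ER graphs, both $\underline\mu(RU)$ and $\overline\mu(RU)$ are of the form*

$$\exp\Big[-\big(\inf_{\zeta\in U}|\zeta|^4+o(1)\big)R^4\ln\ln R\Big].$$

*For geometric graphs there is a constant $C_U$ such that*

$$e^{-C_UR^4}\le\underline\mu(RU)\le\overline\mu(RU)\le e^{-(I(U)-o(1))R^4}.$$

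For geometric graphs, the rate is therefore sharp in Theorem 1, whereas in Theorem 2 the lower bound matches only in order of magnitude.

Theorem 1 rests on the following rigorous form of the single-defect approximation. Let $\mathcal Z(U)$ be the total number of zeros in $U$ of the $N$ functions $z\mapsto f_i(z^2)$, with multiplicity.

**Proposition.** *In either ensemble, let $U\subsetneq U'$ be concentric off-axis discs. Then whp*

$$\mathcal N(R_NU)\le\mathcal Z(R_NU'),\qquad\mathcal Z(R_NU)\le\mathcal N(R_NU').$$

### 4.3. Discussion

For ER graphs, $\mathcal K$ is the unit disc crossed by the two axes, whatever the values of $p$ and $\epsilon$. The rate is attained by the tree (4) with $d\approx\ln R$. Large degrees are costly under a Poisson law, so the second neighbours are spread over many children. Since $d\ll|u_0|$, their number is $md\approx|u_0|^2$ in every direction.

For geometric graphs two strategies compete. In the first, of order $R^4$ children have slightly biased effective degrees, at the isotropic cost $\kappa|u_0|^2$. In the second, of order $R^2$ children are themselves hubs, with $\phi_k\approx\operatorname{Re}u_0$, at the cost $\xi_\pm(\operatorname{Im}u_0)^2$.

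The shape $\mathcal K$ is consequently a disc of radius $\kappa^{-1/4}$ with four arms $2|xy|\le\xi_\pm^{-1/2}$. Its boundary has corners at the angles where $\sin^22\theta=\kappa/\xi_\pm$. For $p=4$ and $\epsilon=1/2$ one finds $\xi_\pm=\ln2$ and $\kappa\approx0.229$, and the corners lie about $17.6^\circ$ from each axis.

## 5. Example: thickness of the real tail of Erdős–Rényi graphs

At a bounded distance from the real axis, the relevant defect is a finite group of adjacent hubs. For instance, by (3), the tree $\mathcal T(m,d,d)$ has the eigenvalues $\sqrt{d-m/4}\pm\frac i2\sqrt m$. Asymptotically, no other arrangement of $m+1$ hubs reaches higher.

**Theorem 3.** *Consider ER graphs.*

*(a) Let $m\ge1$ be an integer, and let $U$ be an open disc whose closure lies in the strip $\frac12\sqrt{m-1}<\operatorname{Im}z<\frac12\sqrt m$. As $R\to\infty$, both $\underline\mu(R+U)$ and $\overline\mu(R+U)$ are of the form*

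$$\exp[-(m+1+o(1))R^2\ln R^2].$$

*(b) Let $0<x<1$, with $x^{-2}$ not an integer. Then, in probability,*

$$\max\Big\{|\operatorname{Im}\lambda|:\ \lambda\in\operatorname{spec}M,\ \operatorname{Re}\lambda\ge x\sqrt{\tfrac{\ln N}{\ln\ln N}}\Big\}\longrightarrow\tfrac12\sqrt{\lfloor x^{-2}\rfloor-1}.$$

The outline of the real tail is thus a staircase. Its half-width is $0$ for $x>1/\sqrt2$, then $1/2$ down to $x=1/\sqrt3$, then $1/\sqrt2$ down to $x=1/2$, and so on. In dynamical terms, the largest frequency among the modes above a given growth rate takes values in a discrete set that depends on neither $p$ nor $\epsilon$.

## 6. Conclusion

The effective degree governs the tails on the axes, while the secular function (1) governs the other directions. The resulting tails are quartic in the exponent, up to a $\ln\ln$ factor for ER graphs. The scale $R_N$ grows extremely slowly, so the limit shapes should not be expected to emerge at sizes accessible to diagonalisation.

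Our methods leave open the sharp lower bound in Theorem 2 for geometric graphs. They also use weights of fixed modulus and degrees with exponential moments, so they do not cover the power-law degrees and continuous weights considered in [4].

## Appendix A. Local properties of the networks

The matrix $M$ is real, and $-M$ has the same link signs. It therefore suffices to work in the first quadrant.

Let GW denote the signed Galton–Watson tree whose root has offspring law $P_{\rm deg}$ (Poisson for ER graphs) and whose other nodes have offspring law $(c+1)P_{\rm deg}(c+1)/p$. Both laws have exponential moments. Composing generating functions gives, for fixed $r$,

$$\mathbb P(\text{the first }r\text{ generations have at least }n\text{ nodes})\le Ce^{-n/C}. \tag{A1}$$

We need four standard facts, with $r$ fixed. For geometric graphs they are stated before conditioning on simplicity. That event has probability bounded away from zero because the degrees have finite variance [17]. Upper bounds on expectations therefore transfer up to a constant, and whp statements transfer unchanged.

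**(N1)** *Take one or two signed rooted trees of height at most $r$, each with at most $\ln^2N$ nodes. The probability that the $r$-balls of one or two given nodes are disjoint copies of them is $1+o(1)$ times the product of their GW probabilities, uniformly.*

For ER graphs, explore breadth first. Each binomial weight is $1+O(\ln^4N/N)$ times the Poisson weight. For the configuration model, sum over the $(1+o(1))N^n$ labellings of the $n$ non-root nodes. Each such node contributes $cP_{\rm deg}(c)$, and each link contributes $1/(D-O(n))$. Here the total degree $D$ is $pN+O(N^{2/3})$ outside an event of negligible probability $e^{-N^{1/3}/C}$. In both models an extra link within the last generation has conditional probability $o(1)$.

**(N2)** *With probability $1-O(N^{-3})$, every connected set $S$ with $|S|\le\ln^2N$ has total degree at most $C\max(|S|,\ln N)$. In particular, all $r$-balls have $O(\ln N)$ nodes.*

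For small $t>0$, the expected sum of $\exp(t\sum_{i\in S}c_i)$ over subtrees $S$ with $n$ nodes is at most $NC^n$. For ER graphs this follows from Cayley's formula. For the configuration model, restrict to $D\ge pN/2$. Then use that there are $(n-2)!/\prod(k_i-1)!$ labelled trees with degrees $k_i$, and that $\mathbb E[c(c-1)\cdots(c-k+1)e^{tc}]\le k!\,C^k$. Markov's inequality gives the claim.

**(N3)** *If $R\to\infty$ with $N$, then whp every $r$-ball is a tree or has at most $\ln R$ nodes.*

Indeed, counting cycles with an attached path shows that the expected number of nodes within distance $2r$ of a cycle of length at most $2r+1$ is bounded.

**(N4)** *Let a family of trees as in (N1) have GW probability $q$. The number $Z$ of nodes whose $r$-ball belongs to the family has mean $(1+o(1))Nq$. If $Nq\ge N^{1/C}$, then $Z/(Nq)\to1$ in probability.*

Pairs with disjoint balls contribute $(1+o(1))(Nq)^2$ to $\mathbb EZ^2$, by (N1). The other pairs contribute at most $C\ln N\,\mathbb EZ+o(1)$, by (N2). Chebyshev's inequality applies.

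## Appendix B. Deterministic resolvent estimates

Let $\Sigma_\delta$ be the set of $\zeta$ in the first quadrant with $|\zeta|>\delta$ and $\operatorname{Im}\zeta^2>\delta|\zeta|^2$. For $z\in R\Sigma_\delta$ and real $\phi$,

$$|u-\phi|\ge\delta\max(|u|,|\phi|). \tag{B1}$$

We also use the cones $V(z_0)=\{z:|\arg(z-z_0)-\pi/4|<\pi/8\}$. If $\zeta_0$ is in the open first quadrant, then $V(\zeta_0)\subset\Sigma_\delta$ for some $\delta>0$.

### B.1. Two generations suffice

In a rooted tree, let $G_j$ be the diagonal resolvent element at $j$ of the subtree formed by $j$ and its descendants. Schur's formula gives the cavity equation $G_j^{-1}=z-\sum_{k\to j}s_kG_k$. If none of these quantities vanishes, then $z-M$ is invertible, and for the root $o$,

$$|(z-M)^{-1}_{ko}|=\prod_{j\text{ on the path from }o\text{ to }k}|G_j|. \tag{B2}$$

**Lemma 1.** *Fix $\eta>0$, and let $R$ be large and $|z|\ge\eta R$. Consider a tree with at most $R^5$ nodes in which every non-root node satisfies $|u-\phi_j|\ge\eta|u|$ and $|f_j(u)|\ge\eta|u|$. Then every node, including the root, satisfies*

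$$z\Big(z-\sum_{k\to j}s_kG_k\Big)=f_j(u)+O(R). \tag{B3}$$

*In particular, $|G_j|\le2/(\eta|z|)$ whenever $|f_j(u)|\ge\eta|u|$.*

*Proof.* We use induction from the leaves. Put

$$h_j=\sum_{k\to j}s_k(zG_k-1),\qquad h_j^0=\sum_{k\to j}\frac{s_k\phi_k}{u-\phi_k}.$$

The left side of (B3) is $u-\phi_j-h_j$, while $f_j=u-\phi_j-h_j^0$. Since $zG_k=u/(u-\phi_k-h_k)$,

$$|h_j-h_j^0|=\Big|\sum_{k\to j}s_k\frac{zG_k\,h_k}{u-\phi_k}\Big|\le\frac2{\eta^2|u|}\sum_{k\to j}|h_k|.$$

The same inequality holds at each descendant of $j$. Let $S$ be the sum of $|h_k|$ over the proper descendants. Summing the inequalities gives

$$S\le\sum_k|h_k^0|+\frac S2\le\frac{R^5}{\eta|u|}+\frac S2 .$$

Hence $|h_j-h_j^0|\le4R^5/(\eta^3|u|^2)=O(R)$. This is below $\eta|u|/2$ for large $R$, which closes the induction. ∎

### B.2. From balls to the whole network

Fix $L\ge40$. For a node $l$, let $(P_{kl})_k$ be column $l$ of the resolvent of $M$ restricted to $B_L(l)$, extended by zero. Call $l$ *regular at $z$* if this resolvent exists and

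- $B_{2L+2}(l)$ has at most $R^5$ nodes;
- $|P_{kl}|\le R$ for all $k$;
- $|P_{kl}|\le R^{-30}$ when $\operatorname{dist}(k,l)=L$.

The Neumann series gives two sufficient conditions for large $R$. One is $|B_{2L+2}(l)|\le\ln R$ with $|z|\ge R/C$. The other is $|B_{2L+2}(l)|\le R^5$ with $|z|>R^6$.

**Lemma 2.** *Let $R$ be large.*

*(a) If all nodes are regular at $z$, then $G=(z-M)^{-1}$ exists, $\|G-P\|\le2R^{-14}$, and*

$$|G_{kl}|\le2R^{\,26-20\operatorname{dist}(k,l)/(L+1)}.$$

*(b) Let $z_0$ be in the first quadrant with $|z_0|\ge1$. Suppose that all nodes outside a set $\mathcal B$ are regular throughout $V(z_0)$. Then at most $R^C\sum_{l\in\mathcal B}\sqrt{c_l}$ eigenvalues lie in $V(z_0)$ at distance at least $1/R$ from its boundary.*

*Proof.* (a) We have $(z-M)P=1+E$, where $E_{kl}$ vanishes unless $\operatorname{dist}(k,l)=L+1$, and $|E_{kl}|\le R^{-25}$. Each column of $E$ or $P$ has at most $R^5$ non-zero entries. So does each row, since the relevant nodes $l$ all lie within distance $2L+2$ of any one of them. Thus $\|E\|\le R^{-20}$ and $\|P\|\le R^6$. The claims follow from $G=P\sum_{n\ge0}(-E)^n$, whose $n$th term connects nodes at distance less than $(n+1)(L+1)$.

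(b) Let $\mathcal D=V(z_0)\cup\{|z|>R^6\}\cup\{\infty\}$. The nodes outside $\mathcal B$ are regular at all finite points of $\mathcal D$. For $l\in\mathcal B$, replace column $l$ of $P$ by $\mathbf e_l/z$. Then $(z-M)P=1+E+Q$, where $\|E\|\le R^{-20}$ and the non-zero columns of $Q$ are $-M\mathbf e_l/z$ for $l\in\mathcal B$. The function

$$F(z)=\det\big(1+Q(1+E)^{-1}\big)=\frac{\det(z-M)\det P}{\det(1+E)}$$

is analytic on $\mathcal D$ and equals $1$ at infinity. It vanishes at each eigenvalue in $\mathcal D$, to at least its multiplicity. The trace norm bound on determinants gives $\ln|F|\le2\sum_{l\in\mathcal B}\sqrt{c_l}$.

Let $g$ be the Green function of $\mathcal D$ with pole at infinity. Jensen's inequality for this domain reads $\sum_{F(\lambda)=0}g(\lambda)\le\sup_{\mathcal D}\ln|F|$. By domain monotonicity, $g\ge\ln2$ for $|z|\ge2R^6$.

For an eigenvalue $\lambda$ as in the statement and $t\geq 0$, the disc of radius $1/R+t\sin(\pi/8)$ about $\lambda+te^{i\pi/4}$ lies in $\mathcal D$. Applying Harnack's inequality $O(\ln R)$ times along this ray gives $g(\lambda)\ge R^{-C}$. ∎

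## Appendix C. Large deviations of the secular function

Let $f$ be the secular function of the root of GW, and let $Z_2$ be the size of the second generation. In (C1) and Lemma 3(a), the root may have either of the two offspring laws. There is a constant $C$ such that, for $t\ge1$ and large $R$,

$$\mathbb P(Z_2\ge tR^4)\le e^{-t\,v(R)/C}. \tag{C1}$$

For geometric graphs this follows from (A1). For ER graphs, apply Markov's inequality with $\mathbb Ee^{\theta Z_2}\le\exp(p\,e^{pe^\theta})$ and $\theta=\frac12\ln\ln R$.

For geometric graphs, the variable $\phi$ of a non-root node satisfies

$$e^{\Lambda(t)}:=\mathbb Ee^{t\phi}=p^{-2}\big(\alpha-(1-\epsilon)e^t-\epsilon e^{-t}\big)^{-2},\qquad-\xi_-<t<\xi_+ .$$

Partial fractions in $e^t$ give $\mathbb P(\phi=\pm d)=e^{-\xi_\pm d+o(d)}$.

On $[0,\min\xi_\pm)$, the function $\sigma e^{[\Lambda(t)+\Lambda(-t)]/2}$ increases from $\sigma<\alpha$ to infinity. There is therefore a unique $\kappa$ in this interval with

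$$\sigma e^{[\Lambda(\kappa)+\Lambda(-\kappa)]/2}=\alpha. \tag{C2}$$

This is a quadratic equation for $\cosh\kappa$, and (7) is its smaller root. Since $\kappa<\xi_\pm$, we can rewrite (6) as

$$I(\zeta)=\min\{\kappa|\zeta|^4,\ \xi_+\operatorname{dist}(\zeta^2,\mathbb R_+)^2,\ \xi_-\operatorname{dist}(\zeta^2,\mathbb R_-)^2\}. \tag{C3}$$

In both ensembles $I$ is continuous, and it is non-decreasing in $x$ and in $y$ in the first quadrant. Hence $I\ge I(\zeta_0)$ on $V(\zeta_0)$.

**Lemma 3.** *(a) Let $\zeta_0$ be in the open first quadrant and $\vartheta<I(\zeta_0)$. There is $\eta>0$ such that, for large $R$,*

$$\mathbb P\big(|f(z^2)|\le\eta|z|^2\text{ for some }z\in V(R\zeta_0)\big)\le e^{-\vartheta v(R)}.$$

*(b) For an off-axis disc $U$, the function $f(z^2)$ has a zero in $RU$ with probability at least $e^{-(I(U)+o(1))v(R)}$.*

*Proof of (a).* Choose $\delta$ with $V(\zeta_0)\subset\Sigma_\delta$, and let $\eta<\delta/4$. By (2), the inequality $|f(u)|\le2\eta|u|$ implies

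$$Y\ge1-2\eta/\delta,\qquad|u|^2|X|\le|u|. \tag{C4}$$

By (B1), $Y\le Z_2/(\delta|u|)^2$. Hence (C1) disposes of all $|z|\ge rR$, for a sufficiently large constant $r$.

We may also assume $Z_2\le R^5$, so that $f'(u)=O(R)$. The remaining values of $u$ have a net of mesh $1$ with $O(R^4)$ points. If $|f|\le\eta|u|$ somewhere, then (C4) holds at a net point. It thus suffices to bound the probability of (C4) at one point, uniformly. Fix $\gamma\in(0,1)$.

*ER graphs.* Put $t=\gamma\ln\ln R$. A child with $n$ children contributes at most $n/\delta^2$ to $|u|^2Y$, and at most $n(1+C/R)$ if $n\le R$. The exponential moment at $t$ of its contribution is therefore at most

$$\exp\big(pe^{t(1+C/R)}\big)+\sum_{n>R}\big(ep\,e^{t/\delta^2}/n\big)^n=R^{o(1)}.$$

So $\mathbb Ee^{t|u|^2Y}\le\exp(R^{o(1)})$, and (C4) has probability at most

$$\exp\big[-\big(\gamma(1-2\eta/\delta)I(\zeta_0)-o(1)\big)v(R)\big]. \tag{C5}$$

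*Geometric graphs.* Put $w=u/R^2$ and $t=\gamma I(\zeta_0)/|w|^2$, so that $t\le\gamma\kappa$. For real $\beta$,

$$|u|^2(\beta X+tY)=\sum_ks_k(\beta-t\phi_k)\frac{|w|^2}{|w-\phi_k/R^2|^2}.$$

By (B1) and (C3), each summand is at most $|\beta|/\delta^2+\gamma\,\xi_{\operatorname{sgn}\phi_k}|\phi_k|$, whose exponential is integrable. By dominated convergence, the exponential moment of a summand tends to

$$(1-\epsilon)e^{\beta+\Lambda(-t)}+\epsilon e^{-\beta+\Lambda(t)},$$

uniformly for $w$ in its compact range and $\beta$ bounded.

The minimum over $\beta$ is attained at a bounded value and equals $\sigma e^{[\Lambda(t)+\Lambda(-t)]/2}$. By (C2), this stays uniformly below $\alpha$. Both offspring generating functions have radius of convergence $\alpha$, so $\mathbb Ee^{|u|^2(\beta X+tY)}\le C$. Markov's inequality again gives (C5).

In both cases, take $\gamma$ close to $1$ and $\eta$ small.

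*Proof of (b).* Fix $\zeta_0\in U$ and put $u_0=R^2\zeta_0^2=a+ib$.

*ER graphs.* Take the tree (4) with $d=\lceil\ln R\rceil$. Prescribing the children of the root costs $e^{-O((m+m')\ln R)}=e^{-O(R^4)}$. Making the leaves childless costs $e^{-O(R^4)}$. The $m$ nodes with $d$ children cost $e^{-md(\ln d+O(1))}$. Therefore

$$\mathbb P\big(\mathrm{GW}=\mathcal T(m,m',d)\big)=\exp[-(|\zeta_0|^4+o(1))R^4\ln\ln R]. \tag{C6}$$

*Geometric graphs, hub children.* If $a>0$, take (4) with $d=\lfloor a\rfloor$. Require that the root has $m$ antagonistic children with $\phi_k=d$, and $m'$ reinforcing children with $\phi_k=0$. The secular equation is again (3). Since $m,m'=O(R^2)$, the probability is

$$e^{O(R^2)}\,\mathbb P(\phi=d)^m=e^{-\xi_+b^2+o(R^4)}.$$

If $a<0$, reverse all link signs, which sends $u$ to $-u$ and $\xi_+$ to $\xi_-$. If $a=0$, the next strategy attains the minimum in (6).

*Geometric graphs, biased children.* Give the root $m$ antagonistic and $m'=m+\lfloor2a\rfloor$ reinforcing children, where

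$$m=\big\lfloor|u_0|^2/(\Lambda'(\kappa)-\Lambda'(-\kappa))\big\rfloor .$$

This has probability $(\sigma/\alpha)^{2m}e^{O(R^2)}$. Tilt the law of each $\phi_k$ by $e^{-\kappa s_k\phi_k}$. By the law of large numbers, with tilted probability tending to one,

$$\Psi:=\sum_ks_k\phi_k=-|u_0|^2+o(R^4),\qquad\sum_k\phi_k^2=O(R^4).$$

The density of the original law with respect to the tilted one is $e^{\kappa\Psi+m\Lambda(\kappa)+m'\Lambda(-\kappa)}$. By (C2), the whole event has probability $e^{-\kappa|u_0|^2+o(R^4)}$.

On this event, (1) gives $f(u)=(u-u_0)(u-\bar u_0)/u+o(R^2)$ for $z\in RU$. Rouché's theorem provides a zero. Optimising over $\zeta_0$ completes the proof. ∎

## Appendix D. Proof of the Proposition and of Theorem 1

Set $R=R_N$ and $L=40$, and choose $\delta$ with $\overline{U'}\subset\Sigma_\delta$. We work on the events in (N2) and (N3). Every $(2L+2)$-ball then has at most $R^5$ nodes, and is a tree unless it has at most $\ln R$ nodes. Throughout, $z=R\zeta$ with $\zeta\in\Sigma_\delta$.

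### D.1. Defects form small clusters

Call $i$ a *defect* if

$$\sum_{j\in\partial_i}\min(c_j,R^2)\ge\delta^6R^4/2 .$$

If $j$ is not a defect, (B1) gives

$$|f_j(u)-(u-\phi_j)|\le\frac1{\delta^3R^2}\sum_{k\in\partial_j}\min(c_k,R^2)\le\frac{\delta|u|}2,\qquad\text{so}\quad|f_j(u)|\ge\frac{\delta|u|}2. \tag{D1}$$

This holds for the secular function of $j$ in the network and in any rooted subtree. In particular, only defects contribute to $\mathcal Z(RU')$.

A defect has degree at least $R^2/C$, so its $(2L+2)$-ball is a tree. By (C1) and (N4), whp every defect has at most $CR^4$ second neighbours. We assume this too.

Put $K=\lceil(\ln R)^{1/3}\rceil$ and $\ell=\lceil\ln N/K\rceil$. Join two defects if their distance is at most $\ell$, and call the resulting components *clusters*. We claim that every cluster has fewer than $K$ members.

Otherwise some connected set $S$ with $|S|\le K\ell\le2\ln N$ contains $K$ defects. Two applications of (N2) show that $S$ and its neighbours have total degree $O(\ln N)$. Two defects have at most one common neighbour. Summing the defining inequality over the $K$ defects gives

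$$K\delta^6R^4/2\le C\ln N+K^2R^2 .$$

This is false for large $N$, since $\ln N\le R^4\ln\ln R$.

### D.2. Schur complement on the defects

Delete all defects, and let $M'$ be the remaining matrix. Every remaining node is regular. This follows from (D1), Lemma 1 and (B2) when its ball is a tree, and from the Neumann series otherwise.

By Lemma 2(a), $G'=(z-M')^{-1}$ exists. The eigenvalues of $M$ in $R\Sigma_\delta$ are therefore the zeros of $\det T$, with multiplicity, where for defects $i,j$

$$T_{ij}=z\delta_{ij}-M_{ij}-\sum_{k,l}M_{ik}G'_{kl}M_{lj}.$$

Replacing $G'$ by the matrix $P$ of Lemma 2 changes each entry by $O(R^{-9})$. There are three consequences.

- **Diagonal entries.** Only the terms $k=l$ survive, because the ball about $i$ is a tree. Lemma 1 gives $zT_{ii}=f_i(u)+O(R)$, with $f_i$ computed after deleting the other defects. Fewer than $K$ of these lie within distance two of $i$, and by (B1) deleting each changes $f_i$ by $O(1)$. The estimate thus holds for the original $f_i$.
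- **Off-diagonal entries.** At most one pair $(k,l)$ survives, since each gives a different path of length at most $L+2$ from $i$ to $j$. Hence $T_{ij}=O(1)$.
- **Different clusters.** The decay of $G'$ in Lemma 2(a) gives $|T_{ij}|\le R^{-\ell/3}$.

Normalise the rows by setting

$$\widetilde T_{ij}(\zeta)=\frac{zT_{ij}}{R^2+|\Phi_i|},\qquad F_i(\zeta)=\frac{f_i(R^2\zeta^2)}{R^2+|\Phi_i|}.$$

The bound on second neighbours gives $|f_i-(u-\Phi_i)|\le CR^2/|\zeta|^2$. Choose a large constant $r$, and put $\zeta_*=re^{i\pi/4}$ and $\Omega=\Sigma_\delta\cap\{|\zeta|<2r\}$, with $\overline{U'}\subset\Omega$. On $\Omega$ we then have

$$|F_i|\le C,\qquad|F_i(\zeta_*)|\ge\tfrac12,\qquad\widetilde T_{ij}=\delta_{ij}F_i+O(1/R). \tag{D2}$$

### D.3. Matching the zeros

We use the following classical minimum modulus estimate.

**(J)** *Let $F$ be analytic on $\Omega$, with $|F|\le e^\Theta$ and $|F(\zeta_*)|\ge e^{-\Theta}$, where $\Theta\ge1$. Then $F$ has at most $C\Theta$ zeros in $U'$. Moreover, there is a set of at most $C\Theta$ points such that $|F|\ge\tau^{C\Theta}$ at every point of $U'$ at distance at least $\tau$ from that set, for $0<\tau\le1/2$.*

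To see this, map $\Omega$ conformally to the unit disc with $\zeta_*\mapsto0$. Jensen's formula bounds the number of zeros in a smaller concentric disc containing the image of $\overline{U'}$. Divide by their Blaschke product and apply Harnack's inequality to the zero-free quotient.

Let $\mathcal I$ be any fixed open interval of radii between those of $U$ and $U'$. All circles below are concentric with $U$.

*Within a cluster $\mathcal C$.* Apply (J) with $\Theta=O(1)$ to each $F_i$, $i\in\mathcal C$. Some circle with radius in $\mathcal I$ is at distance at least $1/(CK)$ from all the exceptional points. On this circle, $|F_i|\ge(CK)^{-C}\gg K/R$.

By (D2), linear interpolation between $\operatorname{diag}(F_i)$ and the block $\widetilde T_{\mathcal C}$ stays invertible on the circle. By the argument principle, $\prod_{i\in\mathcal C}F_i$ and $\det\widetilde T_{\mathcal C}$ have equally many zeros inside it.

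*Between clusters.* By (D2), $\|\widetilde T_{\mathcal C}\|\le C$ and $|\det\widetilde T_{\mathcal C}(\zeta_*)|\ge4^{-K}$. Apply (J) with $\Theta=O(K)$ to each block determinant. There are at most $CKN$ exceptional points in total, so some circle with radius in $\mathcal I$ is at distance at least $N^{-2}$ from all of them. On it, every block satisfies $\|\widetilde T_{\mathcal C}^{-1}\|\le N^{CK}$.

The part of $\widetilde T$ outside the blocks has norm at most $NR^{-\ell/3}$. Since $\ell\ln R\gg K\ln N$, the product of these two bounds tends to zero. Hence $\det\widetilde T$ and $\prod_{\mathcal C}\det\widetilde T_{\mathcal C}$ have equally many zeros inside this circle.

Now split the available radii into a lower and an upper half. Using the first comparison in the lower half and the second in the upper half gives $\mathcal Z(RU)\le\mathcal N(RU')$. Exchanging the halves gives $\mathcal N(RU)\le\mathcal Z(RU')$. This proves the Proposition. ∎

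### D.4. Counting the defects

Let $\vartheta<I(U)$, and choose $U'$ with $I(U')>\vartheta$. Cover $\overline{U'}$ by finitely many cones $V(\zeta_0)$ with $I(\zeta_0)>\vartheta$.

By Lemma 3(a) and (N4), on the events above, the expected number of defects with a zero in $RU'$ is $O(N^{1-\vartheta})$. By (J), each has $O(1)$ zeros there. Markov's inequality and the Proposition give both upper bounds in Theorem 1.

If $I(U)<1$, apply Lemma 3(b) to a slightly smaller disc. By (A1), trees with more than $\ln^2N$ nodes in two generations can be discarded. Then (N4) and the Proposition give the lower bound.

By homogeneity, $\{I\le1\}$ is the closure of the off-axis part of $\{I<1\}$. It remains to fill the axes for ER graphs. An isolated star with $\lfloor tR^2\rfloor$ links of equal sign $s$ has eigenvalues $\pm\sqrt{s\lfloor tR^2\rfloor}$. Its GW probability is $e^{-O(R^2\ln R)}=N^{-o(1)}$, so whp it occurs, by (N4). ∎

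## Appendix E. Proof of Theorem 2

Here $N\to\infty$ at fixed $R$, so the frequencies of balls converge to GW probabilities.

Let $\vartheta<I(U)$, and cover $\overline U$ by finitely many cones $V(\zeta_0)$ with $I(\zeta_0)>\vartheta$. By compactness, each point of $RU$ lies at distance at least $R/C$ from the boundary of one of the dilated cones that contains it.

Fix one cone and $L=40$. Take $\eta$ from Lemma 3(a), small enough that $V(\zeta_0)\subset\Sigma_\eta$. Put $l$ in $\mathcal B$ unless both of the following hold:

- $B_{2L+2}(l)$ is a tree with at most $R^5$ nodes;
- every node $j$ of the rooted tree $B_L(l)$ satisfies $|f_j(z^2)|\ge\eta|z|^2$ on $V(R\zeta_0)$.

Nodes outside $\mathcal B$ are regular on the cone, by Lemma 1 and (B2).

In the last two generations of $B_L(l)$, the second condition follows from (B1). For the earlier generations, whose expected size is bounded, we use Lemma 3(a). Together with (A1), this shows that the limiting fraction of nodes in $\mathcal B$ is at most $Ce^{-\vartheta v(R)}$.

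Nodes of degree above $R^5$ contribute at most $CNe^{-R^5/C}$ to $\mathbb E\sum_{\mathcal B}\sqrt{c_l}$. Lemma 2(b) therefore gives $\overline\mu(RU)\le R^Ce^{-\vartheta v(R)}$.

For the lower bounds, count components equal to the tree (4) with $d=\lceil\ln R\rceil$ and $\zeta_0\in U$. Each has an eigenvalue in $RU$. Their density is given by (C6) for ER graphs. For geometric graphs it is at least $e^{-CR^4}$, since the tree has $O(R^4)$ nodes. ∎

## Appendix F. Proof of Theorem 3

Fix $m\ge1$, $L=m+40$, $y_0>\frac12\sqrt{m-1}$ and $\theta_0<\pi/2$. Let $\delta>0$ be small enough that $(2-\delta)y_0>\sqrt{m-1}$. Call a node *heavy* if its degree is at least $(1-2\delta)R^2$.

**Lemma 4.** *Suppose that $B_{2L+2}(l)$ is a tree with at most $R^{5/2}$ nodes, and that $B_L(l)$ contains at most $m$ heavy nodes. For large $R$, the node $l$ is regular at every $z$ with*

$$|z|^2\ge(1-\delta)R^2,\qquad\operatorname{Im}z\ge y_0,\qquad0<\arg z\le\theta_0 .$$

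*Proof.* Let $\mathcal T$ be any subtree of $B_L(l)$, and compute effective degrees within $\mathcal T$. Let $H$ be the set of nodes with $\Phi_i\ge(1-\delta)|u|$. These nodes are heavy, so $|H|\le m$.

Root a component of $\mathcal T\setminus H$ anywhere. Its nodes have $\phi_j\le(1-\delta)|u|+m+1$. Since $\arg u\le2\theta_0<\pi$, it follows that $|u-\phi_j|\ge|u|/C$. By (1) and the size bound, $f_j=u-\phi_j+O(R^{1/2})$. Lemma 1 and (B2) show that the resolvent of $\mathcal T\setminus H$ exists and has entries $O(1/R)$.

Using (B3) and the uniqueness of paths, the Schur complement on $H$ has entries

$$T_{ii}=z-\Phi_i/z+O(R^{-1/2}),\qquad T_{ij}=-M_{ij}+O(1/R)\quad(i\ne j).$$

For $i\in H$,

$$\operatorname{Im}(z-\Phi_i/z)=(1+\Phi_i/|u|)\operatorname{Im}z\ge(2-\delta)y_0 .$$

The adjacency matrix of a forest on at most $m$ nodes has norm at most $\sqrt{m-1}$, because its spectrum is symmetric and its square has trace at most $2(m-1)$. The same bound holds for $M$ restricted to $H$. Hence $\operatorname{Im}(\psi^\dagger T\psi)\ge|\psi|^2/C$ for all $\psi$, and $\|T^{-1}\|\le C$.

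Each node of $H$ has at most one neighbour in each component of $\mathcal T\setminus H$. The block inversion formula thus shows that the diagonal resolvent elements of $\mathcal T$ are $O(1)$ on $H$ and $O(1/R)$ elsewhere.

Apply this to the subtrees appearing in (B2). It gives $|P_{kl}|\le C$ for all $k$, and $|P_{kl}|\le CR^{m-L-1}$ at distance $L$. ∎

In GW, the offspring numbers in breadth-first order are independent Poisson variables. By (A1), the hypothesis of Lemma 4 fails with probability at most

$$Ce^{-R^{5/2}/C}+\Big(R^{5/2}\,\mathbb P\big[\operatorname{Poi}(p)\ge(1-2\delta)R^2-1\big]\Big)^{m+1}=e^{-(m+1)(1-2\delta+o(1))R^2\ln R^2}. \tag{F1}$$

*Proof of (a).* Cover $\overline U$ by finitely many cones whose apexes lie above height $\frac12\sqrt{m-1}$, and translate them by $R$. Lemma 4 applies on these cones with $\theta_0=3\pi/8$. As in Appendix E, Lemma 2(b) and (F1) give the upper bound, on letting $\delta\to0$.

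For the lower bound, take $x_0+iy\in U$ and put

$$t=\sqrt{m/4-y^2},\qquad d=\lfloor(R+x_0+t)^2\rfloor,\qquad m'=\lfloor(R+x_0-t)^2\rfloor .$$

With $z=R+x_0+\zeta$, the left side of (3) divided by $R^2$ tends locally uniformly to $4(\zeta^2+y^2)$. So $\mathcal T(m,m',d)$ has an eigenvalue in $R+U$ for large $R$. Components equal to this tree have density $e^{-(m+1+o(1))R^2\ln R^2}$.

*Proof of (b).* Put $R=x\sqrt{\ln N/\ln\ln N}$ and $m=\lfloor x^{-2}\rfloor$. Then $R^2\ln R^2\sim x^2\ln N$ and $mx^2<1<(m+1)x^2$.

By [7], whp $\|A\|=(1+o(1))\sqrt{\ln N/\ln\ln N}$. Since $\|M\|\le\|A\|$, all eigenvalues with real part at least $R$ have $|\arg\lambda|\le\theta_0$, for some fixed $\theta_0<\pi/2$.

Take $\delta$ small. By (N2)–(N4) and (F1), whp every node either satisfies the hypothesis of Lemma 4 or has at most $\ln R$ nodes in its $(2L+2)$-ball. Lemma 2(a) then excludes eigenvalues with $\operatorname{Re}\lambda\ge R$ and $|\operatorname{Im}\lambda|\ge y_0$, for any fixed $y_0>\frac12\sqrt{m-1}$.

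Conversely, the tree $\mathcal T(m-1,d,d)$ with $d=\lceil(R+1)^2\rceil$ has GW probability $N^{-mx^2+o(1)}$. By (N4), whp it occurs as a component. It has an eigenvalue with real part above $R$ and imaginary part $\frac12\sqrt{m-1}$. ∎
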